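\documentclass[10pt,a4paper]{article}
\usepackage{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Almost Sure Uniform Convergence of Sampling Approximations of Continuous Stationary Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the truncated Whittaker--Kotel'nikov--Shannon sums of a stationary Gaussian signal with continuous trajectories converge uniformly on $[0,T]$, with probability one, as the sampling rate tends to infinity through all real values. Nothing further is assumed about the spectrum. The samples need only span $[-\kappa T,\kappa T]$ for a fixed $\kappa>1$. The expected supremum of these sums over all rates, sample sizes and grid shifts is comparable to the expected supremum of the signal. Convergence and a maximal inequality also hold for strictly stationary, strictly $\varphi$-sub-Gaussian signals with a finite entropy integral. A counterexample shows that for this class continuity alone is insufficient. The main tool is an entropy bound for square waves, obtained by counting their sign patterns through subset sums of frequencies.
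\end{abstract}

\section{Introduction}
A signal with an unbounded spectrum is in general not determined by its values on a grid. The usual remedy is to apply the Whittaker--Kotel'nikov--Shannon (WKS) formula on finer and finer grids. With rate $\omega$, grid shift $s$ and $2n+1$ samples, a signal $\X$ is approximated by
\begin{equation}\label{wks}
\X_{\omega,n,s}(t):=\sum_{k=-n}^n \sinc\bigl(\omega(t-s)-k\pi\bigr)\,\X\Bigl(s+\frac{k\pi}{\omega}\Bigr),\qquad \sinc x:=\frac{\sin x}{x}.
\end{equation}

For deterministic signals, continuity does not make this procedure converge. The Lebesgue constants grow logarithmically, and an additional condition, for example of Dini--Lipschitz type, is needed, see \cite{try1,try2}. The closely related trigonometric interpolation polynomials of a continuous function can diverge almost everywhere, as Gr\"unwald and Marcinkiewicz showed, see \cite[Ch.~X]{zyg}.

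For stationary random signals, pathwise reconstruction has mainly been studied in the bandlimited case, see \cite{bel,hou} and the uniform error bounds in \cite{ko1}. For unbounded spectra, Brown \cite{bro} estimated the mean square aliasing error. Kozachenko and Olenko \cite{ko2} estimated the combined aliasing-truncation error in mean square and, for $\varphi$-sub-Gaussian signals, in $L_p([0,T])$. They named the uniform metric and shifted grids as directions for further work. The bounds of \cite{bro,ko2} concern one rate, fixed in advance.

We ask what happens to a single realization when the rate runs through all its values. \emph{Can a continuous stationary Gaussian signal have arbitrarily large bad sampling rates, depending on the realization?} We have not seen this question in the literature.

The answer is no. Suppose that the step $\pi/\omega$ is at most $T$, that the shift is at most one step, and that $n\pi/\omega\ge\kappa T$ for a fixed $\kappa>1$. We show that for every centered stationary Gaussian signal with continuous trajectories
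\begin{equation}\label{intro}
\E\sup_{\omega,n,s}\ \sup_{t\in[0,T]}|\X_{\omega,n,s}(t)|\le C_\kappa\,\E\sup_{t\in[0,T]}|\X(t)|,
\end{equation}
and that the sums converge uniformly with probability one as $\omega\to\infty$. Thus the logarithmic factor disappears even when the grid is chosen by an adversary who has seen the trajectory.

The difficulty is visible in the proof of Theorem~1 of \cite{ko2}. There the response of (\ref{wks}) to a frequency $\lambda$ is reduced to a Fourier sum of a sawtooth function, which is bounded by the Gibbs constant. When $\omega$ varies, the jumps of the sawtooth sweep across the spectrum. The usual Gaussian contraction principle applies to Lipschitz functions and gives no control of such jumps. Vapnik--Chervonenkis bounds do not apply directly either, because sinusoids shatter arbitrarily large sets, see, e.g., \cite{yar}. We show that the number of sign patterns which sinusoids produce on finitely many frequencies is controlled by the number of subset sums of their integer parts. That number is in turn controlled by the metric entropy of the signal.

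Section~\ref{s2} states the resulting entropy bound. Section~\ref{s3} recalls the facts about $\varphi$-sub-Gaussian processes that we use. Section~\ref{s4} contains the maximal inequality, the convergence theorem and a counterexample. Applications are given in Section~\ref{s5} and open questions in Section~\ref{s6}. The theorems are proved in the appendices.

Throughout, $C$ denotes absolute constants and $C_\kappa$ constants depending only on $\kappa$. We write $\|x\|:=\sup_{t\in[0,T]}|x(t)|$ for functions and $\|\xi\|_p:=(\E|\xi|^p)^{1/p}$ for random variables.

\section{Entropy upper bounds for non-bandlimited processes}\label{s2}
This section involves only the spectral measure. Let $\X(t)$, $t\in\R$, be a real, centered, mean square continuous and strictly stationary process. Write
\[
\X(t)=\int_\R e^{\ii t\lambda}\,{\rm d}\eta(\lambda),\qquad \X_\Lambda(t):=\int_{|\lambda|\le\Lambda} e^{\ii t\lambda}\,{\rm d}\eta(\lambda).
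\]
Let $F$ be its spectral measure and $\sigma^2:=F(\R)$. Fix $T>0$ and put
\[
d(t,t'):=\Bigl(\int_\R|e^{\ii t\lambda}-e^{\ii t'\lambda}|^2\,{\rm d}F(\lambda)\Bigr)^{1/2}.
\]
The metric entropy $H(\epsilon)$ is the logarithm of the least number of closed $d$-balls of radius $\epsilon$ in $[0,T]$ that cover $[0,T]$. It is finite for $\epsilon>0$ and vanishes for $\epsilon\ge2\sigma$.

Let $r(x):=(-1)^{\lfloor x/\pi\rfloor}$ be the right-continuous version of $\sgn\sin x$. Consider the square waves
\[
\mathcal R:=\{\lambda\mapsto r(h\lambda+\theta):\ h\in[0,T],\ \theta\in\R\}.
\]
The metric entropy of a class $\mathcal G$ in $L_2(F)$ is denoted by $H_{\mathcal G}$.

\begin{theorem}\label{t1}
Let $F$ be any finite nonzero measure on $\R$. For $0<\epsilon\le\sigma$,
\begin{equation}\label{ent}
H_{\mathcal R}(C\epsilon)\le CK(\epsilon),\qquad K(\epsilon):=\ln^2\frac{e\sigma}{\epsilon}+\sum_{k\ge0}H(2^k\epsilon).
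\end{equation}
Hence, for every increasing concave function $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$,
\begin{equation}\label{entint}
\int_0^\infty\Psi(H_{\mathcal R}(\epsilon))\,{\rm d}\epsilon\le C\Bigl(\sigma\Psi(1)+\int_0^\infty\Psi(H(\epsilon))\,{\rm d}\epsilon\Bigr).
\end{equation}
\end{theorem}

\begin{rem}
The measure $F$ may be singular or atomic, so it may put much of its mass next to the jumps of particular square waves. Expanding $r$ in a Fourier series and estimating term by term does not give (\ref{entint}), since the coefficients are not summable.
\end{rem}

\section{$\varphi$-Sub-Gaussian random processes}\label{s3}
We use the terminology of \cite{bul,ko2}. Let $\varphi$ be an Orlicz N-function, that is, an even convex function vanishing only at $0$, such that $\varphi(x)/x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. As usual, $\liminf_{x\to0}\varphi(x)/x^2>0$. Let $\varphi^*(x):=\sup_y(xy-\varphi(y))$. From now on $\Psi$ is the inverse of $\varphi^*$ on $[0,\infty)$. It is increasing and concave, and $\Psi(0)=0$.

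\begin{definition}
The process $\X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega)$, with determinative constant $C_\X$, if every finite real linear combination $\xi$ of its values satisfies
\begin{equation}\label{ssub}
\E e^{x\xi}\le\exp\varphi\bigl(C_\X\|\xi\|_2\,x\bigr),\qquad x\in\R.
\end{equation}
\end{definition}

A centered Gaussian process has this property with $\varphi(x)=x^2/2$, $\Psi(x)=\sqrt{2x}$ and $C_\X=1$.

For $p\ge2$ put
\[
J_p(\X):=C_\X\Bigl(\sigma\Psi(p)+\int_0^\infty\Psi(H(\epsilon))\,{\rm d}\epsilon\Bigr).
\]
The classical entropy condition
\begin{equation}\label{dud}
\int_0^\infty\Psi(H(\epsilon))\,{\rm d}\epsilon<\infty
\end{equation}
implies that an $SSub_\varphi(\Omega)$ process has a continuous modification, see \cite{bul} and \cite[Ch.~11]{lt}. We always use that modification. For stationary Gaussian processes the converse is Fernique's theorem \cite[Ch.~13]{lt}: if the trajectories are continuous, then (\ref{dud}) holds and
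\begin{equation}\label{fer}
J_2(\X)\le C\,\E\|\X\|<\infty.
\end{equation}

By Fatou's lemma, (\ref{ssub}) extends to mean square limits of linear combinations. Therefore $\X_\Lambda$ and $\X-\X_\Lambda$ are $SSub_\varphi(\Omega)$ with the same constant. They are strictly stationary, being limits of time-invariant linear transforms of $\X$. Their pseudometrics do not exceed $d$. In particular, with $\sigma_\Lambda^2:=F\{|\lambda|>\Lambda\}$,
\begin{equation}\label{tail}
J_p(\X-\X_\Lambda)\le C_\X\Bigl(\sigma_\Lambda\Psi(p)+\int_0^{2\sigma_\Lambda}\Psi(H(\epsilon))\,{\rm d}\epsilon\Bigr).
\end{equation}

\section{Approximation in $C([0,T])$}\label{s4}
This section gives bounds that hold for all sampling schemes at once. Fix $\kappa>1$.

\begin{definition}
A triple $(\omega,n,s)$ is admissible if $\omega\ge\pi/T$, $n\ge\kappa\omega T/\pi$ and $0\le s\le\pi/\omega$.
\end{definition}

The restriction on $n$ is that of \cite[Theorem~1]{ko2} with $z=\kappa^{-2}$. For $\Lambda>0$ and an integer $n_0\ge1$ define the maximal aliasing-truncation error
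\[
\Delta(\Lambda,n_0):=\sup\bigl\{\|\X-\X_{\omega,n,s}\|:\ (\omega,n,s)\text{ is admissible},\ \omega\ge2\Lambda,\ n\ge n_0\bigr\}.
\]
For continuous $\X$ the sums (\ref{wks}) are continuous in $(\omega,s,t)$. Such suprema can therefore be taken over countable sets and are measurable.

\begin{theorem}\label{t2}
Let $\X$ be a strictly stationary, mean square continuous $SSub_\varphi(\Omega)$ process satisfying {\rm(\ref{dud})}, and let $p\ge2$. Then
\begin{equation}\label{max}
\Bigl\|\sup_{(\omega,n,s)\ {\rm admissible}}\|\X_{\omega,n,s}\|\,\Bigr\|_p\le C_\kappa J_p(\X)
\end{equation}
and
\begin{equation}\label{err}
\|\Delta(\Lambda,n_0)\|_p\le C_\kappa A_p(\Lambda,n_0),\qquad A_p(\Lambda,n_0):=J_p(\X-\X_\Lambda)+C_\X\sigma\,\frac{\Psi(p+\ln n_0)}{n_0}.
\end{equation}
\end{theorem}

The first term of $A_p$ accounts for aliasing and the second for truncation. Admissible triples with $\omega\ge2\Lambda$ automatically have $n\ge n_\Lambda:=\lceil2\Lambda T/\pi\rceil$. By (\ref{tail}), $A_2(\Lambda,n_\Lambda)\to0$ as $\Lambda\to\infty$. Since $\Delta(\Lambda,n_\Lambda)$ is nonincreasing in $\Lambda$, it tends to zero almost surely.

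\begin{cor}\label{c1}
Under the assumptions of Theorem~{\rm\ref{t2}}, with probability one,
\begin{equation}\label{as}
\lim_{\omega\to\infty}\ \sup_{n\ge\kappa\omega T/\pi}\ \sup_{0\le s\le\pi/\omega}\|\X-\X_{\omega,n,s}\|=0.
\end{equation}
\end{cor}

Together with (\ref{fer}) this answers the question of the introduction.

\begin{cor}\label{c2}
Let $\X$ be a centered stationary Gaussian process with continuous trajectories. Then {\rm(\ref{as})} holds with probability one, {\rm(\ref{intro})} holds with the supremum over admissible triples, and
\[
\E\,\Delta(\Lambda,n_0)\le C_\kappa\Bigl(\E\|\X-\X_\Lambda\|+\frac{\sigma\sqrt{2+\ln n_0}}{n_0}\Bigr).
\]
\end{cor}

Continuity is clearly necessary for uniform convergence. By (\ref{as}), the left side of (\ref{intro}) is at least $\E\|\X\|$, so (\ref{intro}) is sharp up to the constant.

\begin{rem}
Corollary~\ref{c2} does not follow by applying a union bound to estimates for fixed rates. For the integer rates in $[\Lambda,2\Lambda]$ alone, a union bound costs a term of order $\sigma_\Lambda\sqrt{\ln\Lambda}$. This term can tend to infinity for a continuous signal, for instance when $F$ consists of atoms of mass $k^{-4}$ at $\pm\exp(e^k)$, $k\ge1$.
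\end{rem}

Markov's inequality turns (\ref{err}) into a statement about accuracy and reliability.

\begin{cor}\label{c3}
Under the assumptions of Theorem~{\rm\ref{t2}}, let $\varepsilon_0>0$, $0<\delta<1$ and $p=\max(2,\ln(1/\delta))$. If $eC_\kappa A_p(\Lambda,n_0)\le\varepsilon_0$, with $C_\kappa$ from {\rm(\ref{err})}, then
\[
\PP\{\Delta(\Lambda,n_0)>\varepsilon_0\}\le\delta.
\]
\end{cor}

In particular, accuracy $\varepsilon_0$ and reliability $1-\delta$ are guaranteed when an admissible triple with $\omega\ge2\Lambda$ and $n\ge n_0$ is chosen after looking at the data.

Outside the Gaussian class, condition (\ref{dud}) cannot be replaced by continuity.

\begin{theorem}\label{t3}
Let $(\omega_j,n_j,0)$, $j\ge1$, be admissible triples with $\omega_j\to\infty$. There is a strictly stationary $SSub_\varphi(\Omega)$ process, with $\varphi(x)=x^2/2$ and $C_\X=1$, whose trajectories are uniformly continuous and bounded by a nonrandom constant, and for which
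\[
\PP\Bigl\{\sup_j\|\X_{\omega_j,n_j,0}\|=\infty\Bigr\}=1.
\]
\end{theorem}

\section{Applications}\label{s5}
We first derive almost sure rates from the tail of the spectral measure. In both examples $\X$ is Gaussian, and the implied constants may depend on $F$, $T$ and $\kappa$. We apply Corollary~\ref{c3} with $n_0=n_\Lambda$ and $\delta=1/\Lambda$, and then the Borel--Cantelli lemma along $\Lambda=2^j$. The resulting rates are uniform over admissible $n$ and $s$.

\begin{example}
Let $\sigma_\Lambda^2=O(1/\Lambda)$, as for the Whittle--Mat\'ern signal simulated in \cite{ko2}. Then $d^2(t,0)=O(|t|)$ and $H(\epsilon)=O(\ln(1/\epsilon))$ as $\epsilon\to0$. By (\ref{tail}), almost surely
\[
\|\X-\X_{\omega,n,s}\|=O\bigl(\sqrt{\ln\omega/\omega}\bigr),\qquad\omega\to\infty.
\]
A sample size proportional to $\omega$ suffices. The examples in \cite{ko2} use $n=\omega\log_2^2\omega$.
\end{example}

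\begin{example}
Let $\sigma_\Lambda^2=O((\ln\Lambda)^{-\beta})$ with $\beta>1$. Splitting the spectrum at $|t|^{-1/2}$ gives $d^2(t,0)=O(|\ln|t||^{-\beta})$ as $t\to0$, so $H(\epsilon)=O(\epsilon^{-2/\beta})$. Hence, almost surely,
\[
\|\X-\X_{\omega,n,s}\|=O\bigl((\ln\omega)^{(1-\beta)/2}\bigr).
\]
This is the order of Dudley's bound for the modulus of continuity at step $\pi/\omega$. Multiplying that bound by a Lebesgue constant would give no convergence for $\beta\le3$.
\end{example}

Theorem~\ref{t1} has a consequence outside sampling theory. In the Gaussian Fourier series studied by Marcus and Pisier \cite{mp}, the exponential can be replaced by any periodic function of bounded variation, even by one chosen after the coefficients are known.

\begin{cor}
Let $a_k,\lambda_k$, $k\le N$, be real numbers and let $g_k$ be independent standard normal variables. Let $\mathcal V$ consist of the $2\pi$-periodic functions $f$ with $|f|\le1$ and variation at most $1$ over a period. Then
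\[
\E\sup_{f\in\mathcal V}\ \sup_{t\in[0,T]}\Bigl|\sum_ka_kg_kf(\lambda_kt)\Bigr|\le C\,\E\sup_{t\in[0,T]}\Bigl|\sum_ka_kg_ke^{\ii\lambda_kt}\Bigr|.
\]
\end{cor}

\begin{proof}
On a finite subset of the circle, $f$ is a combination of the constant $1$ and indicators of arcs $[a,b)$ with $b-a\le\pi$. The absolute values of the coefficients sum to at most $3$. Each such indicator equals $\frac14(1+r(x-a))(1-r(x-b))$.

It thus suffices to bound the Gaussian supremum over products of two members of $\mathcal R$. Take $F=\sum_k a_k^2\delta_{\lambda_k}$. The products have entropy at most $2H_{\mathcal R}(\epsilon/2)$. Now apply Dudley's inequality, (\ref{entint}), and (\ref{fer}) for the process $\sum_ka_k(g_k\cos\lambda_kt+g_k'\sin\lambda_kt)$, where $(g'_k)$ is an independent copy of $(g_k)$.
\end{proof}

\section{Conclusions}\label{s6}
For stationary Gaussian signals and admissible sampling schemes, continuity of trajectories is the exact condition for almost sure uniform WKS reconstruction. A single exceptional event of probability zero serves all rates, shifts and sample sizes. For strictly stationary $SSub_\varphi(\Omega)$ signals the entropy condition (\ref{dud}) is sufficient, whereas continuity in general is not.

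The following problems remain:
\begin{itemize}
\item to find numerically useful values of $C_\kappa$, which we have not tracked;
\item to decide whether wide-sense stationarity suffices in Theorem~\ref{t2} for every $\varphi$;
\item to treat irregular grids, where the reduction to square waves is no longer available.
\end{itemize}

\appendix
\appendixpage

\section{Proof of Theorem~\ref{t1}}
By rescaling we may assume $T=2\pi$ and $\sigma=1$. Put $[N]:=\{1,\dots,N\}$. For $x\in\R^N$ and $A\subset[N]$ write $x(A):=\sum_{j\in A}x_j$. For $m\in\mathbb Z^N$ let $\Sigma(m):=\{m(A):A\subset[N]\}$.

We use two combinatorial results.
\begin{itemize}
\item \emph{Forster's theorem} \cite{for}. If a real $a\times b$ matrix has no zero entries and $S$ is its matrix of signs, then its rank is at least $\sqrt{ab}/\|S\|_{\rm op}$.
\item \emph{Pajor's form of the Sauer--Shelah lemma} \cite{paj}. A family $\mathcal A$ of subsets of $[N]$ shatters at least $|\mathcal A|$ sets. Here $I$ is shattered if every subset of $I$ equals $A\cap I$ for some $A\in\mathcal A$.
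\end{itemize}

The first lemma is the key step. Counting patterns by a dimension is in the spirit of \cite{rbg}, where zero patterns are treated. The replacement of real data by well-conditioned data in Step~1 is in the spirit of \cite{ft}.

\begin{lemma}\label{l1}
Let $\lambda_1,\dots,\lambda_N\in\R$ and $m_j:=\lfloor\lambda_j\rfloor$. Let $\Pi\subset\{-1,1\}^N$ be the set of vectors $(f(\lambda_j))_{j\le N}$, $f\in\mathcal R$. Then $|\Pi|\le CN^{10}|\Sigma(m)|^2$.
\end{lemma}

\begin{proof}
Put $\alpha_j:=\lambda_j-m_j\in[0,1)$. Write $A\sim B$ if $|A|=|B|$ and $m(A)=m(B)$. There are at most $(N+1)|\Sigma(m)|$ equivalence classes.

\emph{Step 1: moving away from the jumps.} Let $\rho\in\Pi$ and $b_j:=(1-\rho_j)/2$. There are $u\in[0,1]$ and $v\in\R$ with $\rho_j=r(2\pi(u\lambda_j+v))$. After increasing $v$ slightly and then perturbing $u$, we may assume that $0<u<1$ and that the fractional part of $u\lambda_j+v$ lies in the open interval $(b_j/2,(b_j+1)/2)$ for each $j$.

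Write this fractional part as $y_j+u\alpha_j$. Then $|y_j|<1$ and $y_j\equiv um_j+v\pmod 1$. So for $A\sim B$ the number $k_{A,B}:=y(A)-y(B)$ is an integer of modulus at most $N$.

Associate with $\rho$ the linear system
\begin{equation}\label{sys}
\begin{gathered}
1\le a_0\le q,\qquad 0\le a_j\le a_0,\qquad b_jq+1\le2(z_j+a_j)\le(b_j+1)q-1\quad(j\in[N]),\\
z(A)-z(B)=k_{A,B}\,q\quad(A\sim B).
\end{gathered}
\end{equation}
The unknowns $a=(a_0,\dots,a_N)$ are common to all $\rho$, and each $\rho$ has its own unknowns $q,z_1,\dots,z_N$. For large $R$, all these systems are solved simultaneously by
\[
a_0=R,\qquad a_j=R\alpha_j,\qquad q=R/u,\qquad z_j=qy_j.
\]

Take at most $N+2$ of the systems. Together they have at most $D:=(N+1)(N+3)$ unknowns. Their coefficients and constant terms are integers of modulus at most $2N$. A minimal face of their solution polyhedron is the solution set of some of the constraints, taken as equalities \cite[Theorem~8.4]{sch}. By Cramer's rule it contains a point whose coordinates have modulus at most $Q:=(2ND)^D$.

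Let $W_\rho\subset\R^{N+1}$ be the convex set of those $a$ for which (\ref{sys}) has a solution with $q\le Q$. We have shown that any $N+2$ of these sets intersect. By Helly's theorem they all contain a common point $a$.

Put $\alpha_j':=a_j/a_0\in[0,1]$. These numbers do not depend on $\rho$. For each $\rho$ take a solution of (\ref{sys}) with $q\le Q$, and put
\[
u_\rho:=a_0/q\in(0,1],\qquad y^\rho_j:=z_j/q,\qquad x^\rho_j:=y_j^\rho+u_\rho\alpha'_j.
\]
Then
\begin{equation}\label{margin}
\frac{b_j}2+\frac1{2Q}\le x_j^\rho\le\frac{b_j+1}2-\frac1{2Q},\qquad y^\rho(A)-y^\rho(B)\in\mathbb Z\quad(A\sim B).
\end{equation}

\emph{Step 2: a matrix of small rank.} For $\rho\in\Pi$ and $A\subset[N]$ define
\[
G_{\rho,A}:=\prod_{j\in A}\cos\pi x_j^\rho\prod_{j\notin A}\sin\pi x_j^\rho.
\]
By (\ref{margin}), $|G_{\rho,A}|\ge Q^{-N}$, and the sign of $G_{\rho,A}$ is $S_{\rho,A}:=\prod_{j\in A}\rho_j$. Euler's formulae give
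\[
G_{\rho,A}=\sum_{B\subset[N]}c_{A,B}\,e_B(\rho)\,e^{\ii u_\rho\beta_B},
\]
where
\[
e_B(\rho):=e^{\pi\ii(2y^\rho(B)-y^\rho([N]))},\qquad\beta_B:=\pi\bigl(2\alpha'(B)-\alpha'([N])\bigr).
\]
The numbers $c_{A,B}$ and $\beta_B$ do not depend on $\rho$, and $|c_{A,B}|=2^{-N}$, $|\beta_B|\le\pi N$. By (\ref{margin}), the function $e_B$ depends only on the equivalence class of $B$.

Let $\ell:=\lceil e^2\pi N+N\ln Q\rceil\le CN^4$. Replace each $e^{\ii u_\rho\beta_B}$ by the first $\ell$ terms of its Taylor series. Each entry of $G$ changes by at most
\[
(\pi N)^\ell/\ell!\le e^{-\ell}<Q^{-N}.
\]
So the real part of the new matrix still has sign matrix $S$. The columns of the new matrix lie in the complex span of the functions $\rho\mapsto u_\rho^ke_B(\rho)$, $0\le k<\ell$. Hence its real part has rank at most $2\ell(N+1)|\Sigma(m)|$.

The rows of $S$ are distinct Walsh functions, so they are orthogonal and $\|S\|_{\rm op}=2^{N/2}$. Forster's theorem gives $|\Pi|^{1/2}\le2\ell(N+1)|\Sigma(m)|$.
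\end{proof}

The second lemma bounds the number of subset sums. Inequality (\ref{riesz}) below is a standard Riesz product estimate, of the kind behind Chang's lemma \cite{cha}.

\begin{lemma}\label{l2}
Let $m\in\mathbb Z^N$, and let $E_k\subset[-\pi,\pi]$, $k\ge0$, be sets of positive Lebesgue measure. Put
\[
L_k:=\ln\frac{2\pi}{|E_k|},\qquad w_k(l):=\frac1{|E_k|}\int_{E_k}(1-\cos lt)\,{\rm d}t.
\]
Then
\[
\ln|\Sigma(m)|\le C\sum_{k\ge0}\Bigl(L_k+8^{-k}\sum_{j=1}^Nw_k(m_j)\Bigr).
\]
\end{lemma}

\begin{proof}
Call $I\subset[N]$ dissociated if the sums $m(B)$, $B\subset I$, are distinct. Let $\mathcal D$ be the family of dissociated sets. It is closed under taking subsets.

For each element of $\Sigma(m)$ select the set $A$ which has this sum and the least weight $\sum_{j\in A}2^j$. Suppose that the selected sets shatter $I$, and that $m(B)=m(B')$ for distinct $B,B'\subset I$, where $B'$ has the smaller weight. Some selected set $A$ satisfies $A\cap I=B$. Then $(A\setminus B)\cup B'$ has the same sum as $A$ and a smaller weight, which is impossible. So shattered sets are dissociated, and Pajor's lemma gives $|\Sigma(m)|\le|\mathcal D|$.

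If $I\in\mathcal D$, the numbers $m_j$, $j\in I$, satisfy no nontrivial relation with coefficients $0,\pm1$. Using $(2+\cos x)/3\ge e^{-(1-\cos x)}$ and Jensen's inequality on $E_k$, we get
\[
\Bigl(\frac23\Bigr)^{|I|}=\frac1{2\pi}\int_{-\pi}^\pi\prod_{j\in I}\frac{2+\cos m_jt}{3}\,{\rm d}t\ge\exp\Bigl(-L_k-\sum_{j\in I}w_k(m_j)\Bigr).
\]
Therefore
\begin{equation}\label{riesz}
|I|\le3L_k+3\sum_{j\in I}w_k(m_j).
\end{equation}

Let $Z(x):=\sum_{I\in\mathcal D}x^{|I|}$. For $0<x\le1$ choose $I\in\mathcal D$ with probability $x^{|I|}/Z(x)$. Deleting $j$ maps the dissociated sets containing $j$ injectively into $\mathcal D$, so $j\in I$ with probability at most $x$. Averaging (\ref{riesz}) gives, for every $k$,
\[
\frac{xZ'(x)}{Z(x)}\le3L_k+3x\sum_{j=1}^Nw_k(m_j).
\]
Integrate this against ${\rm d}x/x$ over $[8^{-k-1},8^{-k}]$ and sum over $k$. Since $Z(0)=1$ and $Z(1)=|\mathcal D|$, the lemma follows.
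\end{proof}

Now fix $0<\epsilon\le1$ and put $\epsilon_k:=2^k\epsilon$. Let $\lambda_1,\dots,\lambda_N$ be independent with law $F$, and let $m_j:=\lfloor\lambda_j\rfloor$. We choose the sets $E_k$ as follows.

If $\epsilon_k>1$, take $E_k=[-\pi,\pi]$. Then $L_k=0$ and $w_k\le1\le\epsilon_k^2$ on $\mathbb Z$.

If $\epsilon_k\le1$, cover $[0,2\pi]$ by $e^{H(\epsilon_k)}$ $d$-balls of radius $\epsilon_k$, and also by at most $8/\epsilon_k$ intervals of length $\epsilon_k$. Take an intersection of a ball and an interval that has the largest measure. Let $E_k$ be a translate of it containing $0$. Then $L_k\le H(\epsilon_k)+\ln(8/\epsilon_k)$. For $t\in E_k$,
\[
\|e^{\ii t\lfloor\lambda\rfloor}-1\|_{L_2(F)}\le d(t,0)+|t|\le3\epsilon_k.
\]

In both cases $\E w_k(m_j)\le5\epsilon_k^2$. Also $\ln N\le N\epsilon^2+2\ln(1/\epsilon)$. Lemmas~\ref{l1} and~\ref{l2} thus give an absolute constant $C_1$ such that
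\begin{equation}\label{pat}
\E\ln|\Pi|\le C_1\bigl(K(\epsilon)+N\epsilon^2\bigr)\qquad\text{for all }N\ge1.
\end{equation}

We finish with Dudley's sampling argument \cite{dud}. Let $C_0\ge2$ satisfy $C_0^2\ge32C_1$. Suppose that $P\ge2$ members of $\mathcal R$ are at mutual distances greater than $C_0\epsilon$. Any two of them differ on a set of $F$-measure greater than $(C_0\epsilon)^2/4$. Take $N:=\lceil8\ln P/(C_0\epsilon)^2\rceil$. The probability that some two of them agree at all the points $\lambda_j$ is at most $\binom P2P^{-2}<1/2$. By (\ref{pat}),
\[
\tfrac12\ln P\le C_1\bigl(K(\epsilon)+1\bigr)+\tfrac14\ln P.
\]
Since $K(\epsilon)\ge1$ and a maximal separated set is a net, (\ref{ent}) follows.

The function $\Psi$ is subadditive, and $\Psi(cx)\le c\Psi(x)$ for $c\ge1$. Hence
\[
\int_0^1\Psi(K(\epsilon))\,{\rm d}\epsilon\le\Psi(1)\int_0^1\ln^2\frac e\epsilon\,{\rm d}\epsilon+\sum_{k\ge0}2^{-k}\int_0^\infty\Psi(H(\epsilon))\,{\rm d}\epsilon.
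\]
As $H_{\mathcal R}$ vanishes on $[2,\infty)$, this proves (\ref{entint}).\qed

\section{Proof of Theorem~\ref{t2}}
\emph{Step 1: chaining.} If $\xi$ satisfies (\ref{ssub}) and $\tau:=C_\X\|\xi\|_2>0$, Chernoff's bound shows that $\zeta:=\varphi^*(|\xi|/\tau)$ satisfies $\PP\{\zeta>x\}\le2e^{-x}$. Thus $\|\zeta\|_p\le2p$. By concavity $|\xi|\le\tau\Psi(p)(1+\zeta/p)$, so $\|\xi\|_p\le3\tau\Psi(p)$.

Put $Y(g):=\int g\,{\rm d}\eta$ for $g\in L_2(F)$. Applying the last bound to real and imaginary parts gives
\begin{equation}\label{mom}
\|Y(g)\|_p\le6C_\X\Psi(p)\|g\|_{L_2(F)}.
\end{equation}
For any random variables $\xi_1,\dots,\xi_P$ we also have
\begin{equation}\label{fin}
\bigl\|\max_j|\xi_j|\bigr\|_p\le e\max_j\|\xi_j\|_{p+\ln P}.
\end{equation}

Let
\[
\mathcal G:=\{\lambda\mapsto e^{\ii t\lambda}f(\lambda):\ t\in[-T,2T],\ f\in\mathcal R\},
\]
and let $M$ be the supremum of $|Y(g)|$ over a countable dense subset of $\mathcal G$. We have $H_{\mathcal G}(2\epsilon)\le\ln3+H(\epsilon)+H_{\mathcal R}(\epsilon)$. Dudley's chaining along nets of radii $2^{-k}\sigma$, with (\ref{mom}) and (\ref{fin}) at each level, gives
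\begin{equation}\label{M}
\|M\|_p\le CC_\X\Bigl(\sigma\Psi(p)+\int_0^{2\sigma}\Psi(H_{\mathcal G}(\epsilon))\,{\rm d}\epsilon\Bigr)\le CJ_p(\X).
\end{equation}
The last inequality is where Theorem~\ref{t1} is used. For each fixed $g$ in the closed convex hull of $\mathcal G$ we have $|Y(g)|\le M$ almost surely. Since $1\in\mathcal R$, also $\|\X\|\le M$ almost surely.

Put
\[
V_k:=\max_{t\in[kT,(k+1)T]}|\X(t)|,\qquad V^*:=\sup_{L\ge1}\frac1{2L}\sum_{k=-L}^{L-1}V_k.
\]
The sequence $(V_k)$ is strictly stationary. Wiener's dominated ergodic theorem \cite[\S1.6]{kre} gives
\begin{equation}\label{V}
\|V^*\|_p\le\frac p{p-1}\|V_0\|_p\le2\|M\|_p.
\end{equation}

\emph{Step 2: reduction to square waves.} Fix an admissible triple and $t\in[0,T]$. Put
\[
h:=\pi/\omega\le T,\qquad x_k:=\X(s+kh),\qquad y:=(t-s)/h,\qquad j_0:=\lfloor y\rfloor.
\]
Then $|y|\le n/\kappa$. For $j\in\{j_0,j_0+1\}$ define
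\[
D_j:=\sum_{m\ {\rm odd}}\Bigl(1-\frac{|m|}n\Bigr)_+\frac{x_{j+m}}m.
\]
The Fourier series of $r(x)$ is $\frac2{\pi\ii}\sum_{m\ {\rm odd}}e^{\ii mx}/m$. Let $\Phi_n$ be the Fej\'er probability density on $[-\pi,\pi]$ with $\int e^{\ii m\theta}\Phi_n(\theta)\,{\rm d}\theta=(1-|m|/n)_+$. Then
\[
D_j=\frac{\pi\ii}2\,Y(g_j),\qquad g_j(\lambda):=e^{\ii(s+jh)\lambda}\int_{-\pi}^\pi r(h\lambda+\theta)\Phi_n(\theta)\,{\rm d}\theta.
\]
Since $s+jh\in[-T,2T]$, the function $g_j$ lies in the closed convex hull of $\mathcal G$. So $|D_j|\le\pi M/2$ almost surely.

For $k\in\mathbb Z$ let $j=j(k)$ be the element of $\{j_0,j_0+1\}$ for which $k-j$ is odd. Then
\begin{equation}\label{dec}
\X_{\omega,n,s}(t)=\frac{\sin\pi y}\pi\sum_{j=j_0}^{j_0+1}(-1)^jD_j+\sum_kc_kx_k,
\end{equation}
where
\[
c_k:=\mathbf 1_{\{|k|\le n\}}\sinc\pi(y-k)-(-1)^j\frac{\sin\pi y}\pi\,\frac{(1-|k-j|/n)_+}{k-j}.
\]
We claim that
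\begin{equation}\label{ck}
|c_k|\le\frac C{(1+|k-j_0|)^2}+\frac{C_\kappa}n\mathbf 1_{\{|k-j_0|\le2n\}}.
\end{equation}
This is clear if $|k-j_0|\le3$, so let $|k-j_0|>3$. If $|k|\le n$, then $|k-j_0|\le2n$. The identity $\sinc\pi(y-k)=(-1)^j\sin(\pi y)/(\pi(k-y))$ then gives
\[
|c_k|\le\frac1{|k-y|\,|k-j|}+\frac1n.
\]
If $|k|>n$, then $|k-j|\ge n(1-1/\kappa)$, and $c_k=0$ unless $|k-j|<n$. This proves (\ref{ck}).

Splitting the sum into dyadic blocks, we obtain
\[
\sum_k|c_kx_k|\le C_\kappa\sup_{l\ge1}\frac1l\sum_{|m|\le l}|x_{j_0+m}|.
\]
For a given $l$ put $L:=\lceil lh/T\rceil$. The sampling points in the last sum lie in $[-(L+1)T,(L+1)T]$. Each interval of length $T$ contains at most $\min(3l,2T/h)\le4l/L$ of them. Hence the supremum is at most $16V^*$.

By (\ref{dec}), $|\X_{\omega,n,s}(t)|\le M+C_\kappa V^*$ almost surely. By continuity in $(\omega,s,t)$, this holds for all admissible triples and all $t\in[0,T]$ on one event of probability one. Now (\ref{M}) and (\ref{V}) give (\ref{max}).

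\emph{Step 3: the bandlimited part.} Apply (\ref{max}) and the bound $\|\X\|\le M$ with $\X-\X_\Lambda$ in place of $\X$. This gives the first term in (\ref{err}). It remains to estimate the error for $Z:=\X_\Lambda$ when $\omega\ge2\Lambda$ and $n\ge n_0$. As in \cite{ko1}, we use summation by parts.

The process $Z$ has smooth trajectories. On an interval $I$ of length $1/\Lambda$ with an endpoint $t_0$ we have $\max_I|Z|\le|Z(t_0)|+\int_I|Z'|$. By (\ref{mom}), the $L_q$-norm of this maximum is at most $12C_\X\sigma\Psi(q)$ for every $q\ge2$. Put
\[
W:=\sup_{k\ge0}\ 2^{-k/2}\max_{|t|\le2^kn_0/\Lambda}|Z(t)|.
\]
By (\ref{fin}),
\begin{equation}\label{W}
\|W\|_p\le CC_\X\sigma\sum_{k\ge0}2^{-k/2}\Psi\bigl(p+\ln(2^{k+1}n_0)\bigr)\le CC_\X\sigma\Psi(p+\ln n_0).
\end{equation}

Now let $x_k:=Z(s+kh)$. Since $h\le\pi/(2\Lambda)$, we have $|x_k|\le CW(1+|k|/n_0)^{1/2}$. Fix a smooth $2\pi$-periodic function $\sum_l\chi_le^{\ii lx}$ that equals $1/(1+e^{\ii x})$ on $[-\pi/2,\pi/2]$, and put $v_k:=\sum_l\chi_lx_{k+l}$. The spectral representation gives $x_k=v_k+v_{k+1}$. The rapid decay of $\chi_l$ gives $|v_k|\le CW(1+|k|/n_0)^{1/2}$.

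Let $b_k:=1/(y-k)$ for $|k|>n$, and $b_k:=0$ otherwise. By the mean square sampling theorem \cite{bel},
\[
Z(t)-Z_{\omega,n,s}(t)=\frac{\sin\pi y}\pi\sum_k(-1)^kb_kx_k=\frac{\sin\pi y}\pi\sum_k(-1)^k(b_k-b_{k-1})v_k.
\]
The boundary terms vanish in mean square, because $\|v_k\|_2$ does not depend on $k$. The difference $|b_k-b_{k-1}|$ is zero for $-n<k\le n$, at most $C_\kappa/n$ for $k\in\{-n,n+1\}$, and at most $C_\kappa/k^2$ otherwise. Therefore, almost surely,
\[
|Z(t)-Z_{\omega,n,s}(t)|\le\frac{C_\kappa W}{\sqrt{nn_0}}\le\frac{C_\kappa W}{n_0}.
\]
By continuity this holds for all the parameters simultaneously, and (\ref{W}) completes the proof of (\ref{err}).\qed

\section{Proof of Theorem~\ref{t3}}
\emph{Step 1: a bounded bandlimited process.} Fix a real even Schwartz function $\psi$ with $\int\psi=1$ whose Fourier transform $\int\psi(x)e^{-\ii x\lambda}\,{\rm d}x$ is supported in $(-\pi,\pi)$. By Poisson summation, $\sum_l\psi(x-l)=1$. Let $\xi_l$, $l\in\mathbb Z$, be independent symmetric signs, and let $U$ be uniform on $[0,1]$ and independent of them. The process
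\[
Z(x):=\sum_l\xi_l\,\psi(x+U-l)
\]
is strictly stationary. It is bounded and Lipschitz with nonrandom constants.

A real linear combination of its values has the form $\sum_l\xi_lg(U-l)$, where $g$ is a combination of translates of $\psi$. The Fourier transform of $g^2$ is supported in $(-2\pi,2\pi)$, so $\sum_lg^2(U-l)=\int g^2$ for every $U$. Conditioning on $U$ and using $\cosh x\le e^{x^2/2}$, we obtain (\ref{ssub}) with $\varphi(x)=x^2/2$ and constant $1$.

Fix an even integer $L$ such that $\sum_{l\notin[-L/2,L/2)}|\psi(u-l)|\le1/4$ for all $u\in[0,1]$. Let $Z_\nu$ be independent copies of $Z$, and put
\[
\X(t):=\sum_{\nu\ge1}2^{-\nu}Z_\nu(Lt/h_\nu),\qquad h_\nu:=\pi/\omega_{j_\nu}.
\]
For every choice of $j_1<j_2<\cdots$, this process is strictly stationary, bounded and uniformly continuous. By independence it satisfies (\ref{ssub}) with constant $1$.

\emph{Step 2: the choice of $j_\nu$.} Fix $\nu$, write $h=h_\nu$ and $n=n_{j_\nu}$, and let $\xi_l$ and $U$ be the variables defining $Z_\nu$. Put $\gamma_m:=\sinc\pi(1/2-m)$, so that $|\gamma_m|=1/(\pi|m-1/2|)$. At $t=(k+1/2)h$, the WKS sum of $Z_\nu(Lt/h)$ with step $h$ equals $\sum_l\xi_l\beta_{k,l}$, where
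\[
\beta_{k,l}:=\sum_{m:\,|k+m|\le n}\gamma_m\,\psi(L(k+m)+U-l).
\]

Let $B_k:=\mathbb Z\cap[Lk-L/2,Lk+L/2)$. For integers $R\ge1$ and $R\le k\le T/h-R-1$, consider the window $I_k:=\bigcup_{|m|\le R}B_{k+m}$. Put $e_l:=\sgn\gamma_m$ for $l\in B_{k+m}$, $|m|\le R$, and
\[
S_m:=\sum_{l\in I_k}e_l\,\psi(L(k+m)+U-l).
\]
For $|m|\le R$ the choice of $L$ gives $S_m\sgn\gamma_m\ge1/2$. For $|m|>R$ we have $|S_m|\le C_\psi(|m|-R)^{-2}$, where $C_\psi$ denotes constants depending only on $\psi$. Hence
\[
\sum_{l\in I_k}|\beta_{k,l}|\ge\sum_{m:\,|k+m|\le n}\gamma_mS_m\ge\frac{\ln R}\pi-C_\psi.
\]
Choose $R$ so that the right side is at least $\nu2^\nu$. Then choose $j_\nu>j_{\nu-1}$ so large that there are $2^{L(2R+1)}$ disjoint windows, and fix such a collection.

\emph{Step 3: divergence.} Condition on $U$. Call a window $I_k$ of the collection good if
\[
(\xi_l)_{l\in I_k}=\pm(\sgn\beta_{k,l})_{l\in I_k},
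\]
where $\sgn0:=1$. The windows are good independently, each with probability $2^{1-L(2R+1)}$. So some window is good with probability at least $1/2$.

On this event, reversing all the signs in the first good window $I_k$ is a measure-preserving involution. It changes $\X_{\omega_{j_\nu},n_{j_\nu},0}((k+1/2)h)$ by at least $2\nu$. For at least one of the two paired outcomes, this value therefore has modulus at least $\nu$. Consequently
\[
\PP\{\|\X_{\omega_{j_\nu},n_{j_\nu},0}\|\ge\nu\}\ge1/4\qquad\text{for every }\nu,
\]
and $\sup_j\|\X_{\omega_j,n_j,0}\|=\infty$ with probability at least $1/4$.

Each summand of $\X$ has a Lipschitz pseudometric and so satisfies (\ref{dud}). By Theorem~\ref{t2} its WKS sums are almost surely uniformly bounded. Up to a null set, the event of unboundedness is thus a tail event of the independent sequence $(Z_\nu)$. By Kolmogorov's zero-one law it has probability one.\qed

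\end{document}
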